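\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MMLP}{\textsc{MMLP}}
\newcommand{\Amod}{\mathcal A}
\newcommand{\Calc}{\mathcal N_{T,J}}
\newcommand{\NNF}{\mathsf{nnf}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\Tm}{\operatorname{Tm}}
\newcommand{\Fm}{\operatorname{Fm}}
\newcommand{\Uf}{\operatorname{Uf}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\Corr}{\operatorname{Corr}^{\mathrm H}_{\Amod}}
\newcommand{\Comp}{\operatorname{Comp}}
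\newcommand{\Inst}{\operatorname{Inst}}
\newcommand{\FV}{\operatorname{FV}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rel}[1]{\xrightarrow{\,#1\,}}

\title{Multimodal Logic Programming with Full Formulas\\ over Effectively Elementary Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tokuo's system \MMLP{} computes the answers that a first-order multimodal Hilbert system assigns to arbitrary programs and queries, provided that the modal axioms come from six families and every modality satisfies the Barcan formula. We extend this answer characterization to every normal multimodal logic determined by a recursively enumerable first-order theory of frames, with the Barcan formula for any chosen set of modalities. As in \MMLP{}, terms are rigid, quantifiers are classical, and the object language has no equality. The result covers all finite sets of Sahlqvist axioms. It includes Kripke-incomplete systems, such as quantified S4.2 and S4.1 with the Barcan formula. Execution uses a cut-free calculus with the subformula property, in which parameters are local to worlds, edges carry partial injections between them, and frame rules act on tuples of parameters. Witnesses are computed by pattern unification. Every computed answer is correct, and a single fair search tree, which can be chosen focused and computable, yields all correct answers up to instantiation. Conversely, a logic that has an answer-sound and answer-complete calculus of this form is determined by a recursively enumerable first-order theory of frames.
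\end{abstract}

\section{Introduction}\label{sec:introduction}

\subsection{Motivation}

In the system \MMLP{} of Tokuo~\cite{tokuo}, programs and queries are unrestricted first-order multimodal formulas, and a Hilbert system decides which answers are correct. The main theorem of that work identifies the correct answers with the instances of the answers found by cut-free proof search and unification, whether or not the search is focused. It applies when the Barcan formula holds for every modality and the modal axioms are finitely many schemes from the families
\begin{equation}\label{eq:six}
\begin{array}{lll}
\Box_iA\to\Diamond_iA, & \Box_iA\to A, & \Box_iA\to\Box_jA,\\[2pt]
A\to\Box_i\Diamond_jA,\quad & \Box_iA\to\Box_j\Box_kA,\quad & \Diamond_iA\to\Box_j\Diamond_kA.
\end{array}
\end{equation}
This list omits commutation $\Box_i\Box_jA\to\Box_j\Box_iA$, confluence $\Diamond_i\Box_jA\to\Box_j\Diamond_iA$, density $\Diamond_iA\to\Diamond_i\Diamond_iA$, and linearity, all of which are common in specifications of knowledge, action, and time.

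Each of these axioms has a first-order frame condition, so one might add that condition to the calculus as a rule. This can produce incorrect answers. The completeness proof in~\cite{tokuo} passes through constant-domain Kripke models, and outside~\eqref{eq:six} such models may validate more than the Hilbert system proves. Quantified S4.2 and S4.1 with the Barcan formula are well-known examples~\cite{shehtman1990,cresswell}. Proposition~\ref{prop:kripke} gives a program of three formulas for which dense frames force an answer that the density axiom does not justify.

The extra inferences arise when a frame rule closes a cycle of edges and an individual is introduced afterwards. If parameters are shared by all worlds, that individual has the same name along both sides of the cycle. The modal axiom only justifies this agreement for individuals that were already present when it was used. We therefore give each world its own parameters and record on each edge how parameters are carried across it.

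\subsection{Separation of declarative specification from execution}

A modal module is here a pair $\Amod=(L,J)$, where $L$ is a normal propositional multimodal logic and $J$ is the set of indices with the Barcan formula. It determines a Hilbert system $H_\Amod$ and a set $\Corr(P,G)$ of correct answers for each program $P$ and query $G$. We call $L$ \emph{effectively elementary} when it is the logic of the frames satisfying some recursively enumerable first-order theory. The class of all frames for $L$ need not be elementary.

Execution depends on $L$ only through a \emph{presentation} $T$, which is a set of frame conditions in coherent form. The resulting calculus is written $\Calc$. Its frame rules mention no formulas, and every formula in a derivation is an instance of a subformula of the root. This restriction gives the answer theorem its content, since the correct answers could otherwise be listed by enumerating Hilbert proofs.

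\subsection{Main results}

The first result concerns the proof kernel. Every effectively elementary logic has a presentation, and finitely many Sahlqvist axioms yield a finite one (Theorem~\ref{thm:presentation}). If $T$ is a presentation of $L$, then the cut-free calculus $\Calc$ proves exactly the theorems of $H_\Amod$ (Theorem~\ref{thm:adequacy}). Kripke completeness of $H_\Amod$ is not assumed.

The second result is the answer characterization (Theorem~\ref{thm:main}). Under the same hypothesis, for every program $P$, query $G$, and fair symbolic search tree $\mathcal T$ for $(P,G)$,
\[
\Inst(\Comp(\mathcal T))=\Inst(\Comp^{\mathrm F}_{T,J}(P,G))=\Inst(\Comp^{\mathrm M}_{T,J}(P,G))=\Corr(P,G).
\]
Here $\Inst$ denotes instance closure, and the three computed sets come from the initial parts of $\mathcal T$, from focused derivations, and from all derivations. The last two equalities extend Tokuo's theorem from~\eqref{eq:six} to all effectively elementary logics and all choices of $J$. The first shows that the search never has to backtrack over its choice of inferences.

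The third result determines the range of the method. A logic has a calculus of the form $\Calc$ with this answer characterization if and only if it is effectively elementary (Theorem~\ref{thm:range}, for a signature with infinitely many propositional letters). This converse concerns calculi of the stated form only.

The generality has a cost. Our sequents are graphs, whereas those of \MMLP{} are trees, and frame reasoning is interleaved with the search, whereas \MMLP{} delegates its Horn part to a terminating certificate procedure. We also obtain completeness of focusing directly and give no syntactic focalization procedure.

\subsection{Proof-theoretic context}

The declarative framework, the projection of answers, and the phase discipline are taken from~\cite{tokuo}. The phases go back to Andreoli~\cite{andreoli}. Lyon and Orlandelli~\cite{lyon} give cut-free nested calculi for quantified modal logics with seriality and Horn path conditions. They also treat equality and inner domains, which our kernel does not.

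Labelled calculi turn frame conditions into rules~\cite{vigano,negri}. By the method of Dyckhoff and Negri~\cite{dyckhoff}, they reach all first-order conditions, also for quantified logics~\cite{orlandelli2020}. Our frame rules have the same shape. Those calculi characterize validity in Kripke models, so they do not capture a Kripke-incomplete Hilbert system. The labelled calculi in Orlandelli's thesis~\cite{orlandelli2014} are closer in spirit, because they use a counterpart semantics. They concern logics whose modal operators are indexed by terms. We know of no earlier cut-free calculus for the systems $H_\Amod$ that covers all Sahlqvist logics.

The semantic ideas behind our calculus are established ones. Models with several maps between local domains occur in Ghilardi's presheaf semantics~\cite{ghilardi1989,ghilardi1991}, and Ghilardi and Marqu\`es~\cite{marques} study a version over graphs. Skvortsov and Shehtman~\cite{skvortsov} evaluate formulas in frames of tuples and prove completeness for quantified extensions of canonical logics. Our models and our frames of types are variants of these constructions. What we add is a finitary cut-free calculus whose failed searches build such models from subformulas alone, together with its answer theory.

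Presentations are obtained from the main lemma in Fine's canonicity theorem~\cite{fine,goldblatt2016}. Goldblatt's quasi-modal theories~\cite{goldblatt2001} serve a related purpose. The unification procedure is a special case of Miller's pattern unification~\cite{miller1991}, and witnesses are represented by raising~\cite{miller1992}. Instantiating one fair symbolic tree is a standard way to prove completeness of free-variable tableaux~\cite{fitting}.

\subsection{Paper structure}

Section~\ref{sec:language} introduces modules, presentations, and correct answers. Section~\ref{sec:kernel} defines the calculus and proves its adequacy. Sections~\ref{sec:unification} and~\ref{sec:symbolic} treat unification and symbolic execution, and Section~\ref{sec:focusing} adds focusing and proves the main theorem. Section~\ref{sec:range} contains the comparisons with \MMLP{} and with Kripke semantics, and the converse theorem. Presentations are constructed in the appendix.

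\section{Declarative framework}\label{sec:language}

\subsection{Source syntax}

Fix a countably infinite set $\Var$ of object variables, a countable effectively presented signature $\Sigma$, and a finite nonempty set $I$ of modal indices. \emph{Source formulas} are built from atoms $p(\bar t)$ and $\bot$ by $\neg,\land,\lor,\to,\forall,\exists,\Box_i,\Diamond_i$, where $i\in I$. There is no equality symbol. We identify formulas that differ only in their bound variables, and all substitutions avoid capture.

\emph{Core formulas} are built from literals $p(\bar t),\overline p(\bar t)$ and from $\top,\bot$ by $\land,\lor,\forall,\exists,\Box_i,\Diamond_i$. We regard them as source formulas by reading $\overline p(\bar t)$ as $\neg p(\bar t)$ and $\top$ as $\neg\bot$. The core formulas $\NNF^+(A)$ and $\NNF^-(A)$ result from $A$ and $\neg A$ by eliminating implications and moving negations inward. Both translations commute with substitution of terms. They are equivalent to $A$ and $\neg A$ in all the Hilbert systems and models below.

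\subsection{Hilbert specification}

A \emph{logic} is a normal propositional multimodal logic over $I$, in which $\Diamond_i$ is dual to $\Box_i$. We follow~\cite{blackburn} for standard notions of propositional modal logic.

\begin{definition}[Modal module and Hilbert system]
A \emph{modal module} is a pair $\Amod=(L,J)$ with $L$ a logic and $J\subseteq I$. The axioms of $H_\Amod$ are all instances of members of $L$ by source formulas, the quantifier schemes
\[
\begin{array}{lll}
\forall xA\to A(t/x),\quad & \forall x(A\to B)\to(A\to\forall xB) & (x\notin\FV(A)),\\[2pt]
A(t/x)\to\exists xA, & \forall x(A\to B)\to(\exists xA\to B) & (x\notin\FV(B)),
\end{array}
\]
and the Barcan formulas $\forall x\Box_jA\to\Box_j\forall xA$ for $j\in J$. The rules are modus ponens, generalization, and necessitation.
\end{definition}

The converse Barcan formulas are derivable. Hence, when $J=I$ and $L$ is generated by schemes from~\eqref{eq:six}, the system $H_\Amod$ has the same theorems as the corresponding system of~\cite{tokuo}.

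\subsection{Frame specification}

The \emph{frame language} is the first-order language with equality and binary symbols $R_i$ for $i\in I$. Its structures, which are always nonempty, are the frames.

\begin{definition}[Effectively elementary logic]
A logic is \emph{effectively elementary} if it is the set of formulas valid in all models of some recursively enumerable theory in the frame language.
\end{definition}

To turn frame conditions into rules, we allow \emph{auxiliary} relation symbols of positive arity. A \emph{coherent theory} is a recursively enumerable set of sentences
\begin{equation}\label{eq:coherent}
\forall\bar\xi\,\Bigl(\varphi(\bar\xi)\to\bigvee_{k=1}^m\exists\bar\zeta_k\,\psi_k(\bar\xi,\bar\zeta_k)\Bigr)
\end{equation}
in the enlarged language. Here $\bar\xi$ is nonempty, $m\ge0$, and $\varphi$ and the $\psi_k$ are possibly empty conjunctions of atoms.

An \emph{$L$-algebra} is a modal algebra that validates $L$. The \emph{ultrafilter frame} $\Uf(\mathbb B)$ of a modal algebra $\mathbb B$ consists of its ultrafilters, with $wR_iw'$ when $\Box_ib\in w$ implies $b\in w'$ for all $b\in\mathbb B$.

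\begin{definition}[Presentation]
A \emph{presentation} of a logic $L$ is a coherent theory $T$ with the following properties.
\begin{enumerate}
\item[(P1)] The underlying frame of every model of $T$ validates $L$.
\item[(P2)] The ultrafilter frame of every countably infinite $L$-algebra can be expanded to a model of $T$.
\end{enumerate}
\end{definition}

Property (P2) will give soundness of the calculus, and (P1) will give completeness.

\begin{theorem}[Existence of presentations]\label{thm:presentation}
Every effectively elementary logic has a presentation. Every logic axiomatized by finitely many Sahlqvist formulas has a finite presentation.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:presentation}.
\end{proof}

\begin{example}[Finite presentations]\label{ex:presentations}
We omit the outer universal quantifiers. The logic of the density axiom is presented by
\[
R(\xi,\xi')\to\exists\zeta\,(R(\xi,\zeta)\land R(\zeta,\xi')).
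\]
The logic S4.2 is presented by reflexivity, transitivity, and
\[
R(\xi,\xi')\land R(\xi,\xi'')\to\exists\zeta\,(R(\xi',\zeta)\land R(\xi'',\zeta)).
\]
The logic S4.1 is presented by reflexivity, transitivity, and two sentences with an auxiliary symbol $S$ for final points:
\[
\top\to\exists\zeta\,(R(\xi,\zeta)\land S(\zeta)),\qquad S(\xi)\land R(\xi,\xi')\to\xi=\xi'.
\]
In each case the logic is canonical, and its frames are exactly those that expand to models of the theory.
\end{example}

\subsection{Declarative answers}

The definitions of this subsection are those of~\cite{tokuo}. A \emph{program} is a finite set $P=\{P_1,\ldots,P_r\}$ of closed source formulas, and $\widehat P$ is its conjunction, which is $\top$ when $r=0$. A \emph{query} is a source formula $G$ with a set $A_G\subseteq\FV(G)$ of answer variables. An \emph{answer substitution} replaces variables of $A_G$ by source terms and fixes all other variables. Substitutions are written on the right and composed from left to right.

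\begin{definition}[Correct answer and instance closure]
An answer substitution $\theta$ is \emph{correct} if $H_\Amod\vdash\widehat P\to\forall\bar Y\,G\theta$, where $\bar Y$ lists $\FV(G\theta)$. The correct answers form the set $\Corr(P,G)$.

An \emph{output substitution} is a finite substitution of source terms for object variables that fixes $\FV(G)\setminus A_G$. For a set $K$ of answer substitutions, $\Inst(K)$ consists of the restrictions to $A_G$ of all $\theta\gamma$ with $\theta\in K$ and $\gamma$ an output substitution.
\end{definition}

\begin{lemma}[Declarative instance closure]\label{lem:instances}
An answer substitution $\theta$ is correct if and only if $H_\Amod\vdash\widehat P\to G\theta$. Moreover, $\Inst(\Corr(P,G))=\Corr(P,G)$.
\end{lemma}

\begin{proof}
Since $\widehat P$ is closed, the first claim follows by generalization and instantiation. The same two principles close the theorems under substitution of terms for free variables. If $\gamma$ is an output substitution and $\theta'$ is the restriction of $\theta\gamma$ to $A_G$, then $G\theta'=(G\theta)\gamma$. This proves the second claim.
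\end{proof}

\section{Transport kernel}\label{sec:kernel}

Fix a module $\Amod=(L,J)$ and a coherent theory $T$. We state explicitly where (P1) or (P2) is needed.

Equality between worlds will be represented by a further kind of edge. Let $T^\approx$ result from $T$ by replacing $=$ with a binary symbol $\approx$, also written $R_\approx$, and adding the coherent sentences which say that $\approx$ is an equivalence relation respected by all relation symbols. The quotient of a model of $T^\approx$ by $\approx$ is a model of $T$. A model of $T$ satisfies $T^\approx$ when $\approx$ is read as equality.

\subsection{Diagrams and levels}

Let $\Par$ be a countably infinite set of \emph{parameters}, which behave syntactically as new constants. For $Q\subseteq\Par$, let $\Tm(Q)$ and $\Fm(Q)$ be the sets of terms and formulas whose parameters lie in $Q$. Their members may contain free object variables. If $e$ is a partial injection on $\Par$ that is defined on the parameters of $A$, then $eA$ is the result of renaming them simultaneously by $e$.

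A \emph{tuple} is always a finite sequence of pairwise distinct parameters. Fix distinct parameters $z_1,z_2,\ldots$ and put $Z_n=\{z_1,\ldots,z_n\}$. For $A\in\Fm(Z_n)$ and a tuple $\bar a$ of length $n$, write $A(\bar a)$ for the result of renaming each $z_j$ to $a_j$. The same notation is used for terms.

\begin{definition}[Diagram]
A \emph{diagram} $\mathcal D$ has the following data.
\begin{enumerate}
\item A nonempty set of \emph{components} $u$, each with a set $Q_u\subseteq\Par$. A \emph{point of level $n$} is a pair $(u,\bar a)$, where $\bar a$ is a tuple of length $n$ from $Q_u$.
\item A set of \emph{links}. Each link has a label $\lambda\in I\cup\{\approx\}$, a source $u$, a target $v$, and a partial injection $e$ from $Q_u$ to $Q_v$, called its \emph{map}. Loops and parallel links are allowed.
\item A set of \emph{facts} $S(\pi_1,\ldots,\pi_k)$, where $S$ is an auxiliary symbol and the $\pi_j$ are points of one level.
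\end{enumerate}
The \emph{level structure} $\mathcal D_n$ has the points of level $n$ as its elements. The atom $R_\lambda((u,\bar a),(v,\bar b))$ holds in it when some $\lambda$-link from $u$ to $v$ has a map that sends $\bar a$ to $\bar b$. An auxiliary atom holds when it is a fact. A level structure may be empty when $n>0$.
\end{definition}

\subsection{Ordinary transport calculus}

A \emph{sequent} $\mathcal G$ is a diagram in which all data are finite, together with a finite multiset of core formulas from $\Fm(Q_u)$ at each component $u$. For core formulas without parameters, $\langle A_1,\ldots,A_k\rangle$ denotes the sequent with these formulas at a single component and with no parameters, links, or facts. Such a sequent is called a \emph{root}.

\begin{definition}[Transport rules]\label{def:rules}
A sequent is \emph{initial} if some component contains $\top$ or a pair $p(\bar t),\overline p(\bar t)$. Each rule of $\Calc$ is described by the change that turns its conclusion into its premises. A \emph{new} object is one that does not occur in the conclusion.
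\begin{description}
\item[$(\lor)$] Replace $A\lor B$ at $u$ by $A$ and $B$.
\item[$(\land)$] Replace $A\land B$ at $u$ by $A$ in one premise and by $B$ in the other.
\item[$(\forall)$] Add a new parameter $a$ to $Q_u$, and replace $\forall xA$ at $u$ by $A(a/x)$.
\item[$(\exists)$] If $\exists xA$ is at $u$, add $A(t/x)$ at $u$ for a \emph{witness} $t\in\Tm(Q_u)$.
\item[$(\Box_i)$] Remove $\Box_iA$ from $u$. Add a new component $v$ and an $i$-link from $u$ to $v$ whose map $e$ is a bijection from $Q_u$ onto a set $Q_v$ of new parameters. Put $eA$ at $v$.
\end{description}
The next four rules act on a $\lambda$-link from $u$ to $v$ with map $e$.
\begin{description}
\item[$(\Diamond_i)$] If $\lambda=i$, $\Diamond_iA$ is at $u$, and $A\in\Fm(\dom e)$, add $eA$ at $v$.
\item[$(\approx)$] If $\lambda$ is $\approx$ and $A\in\Fm(\dom e)$ is a literal at $u$, add $eA$ at $v$.
\item[$(\mathrm{forth})$] If $a\in Q_u\setminus\dom e$, add a new parameter $b$ to $Q_v$ and extend $e$ by $a\mapsto b$.
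\item[$(\mathrm{back})$] If $\lambda\in J$ and $b\in Q_v\setminus\ran e$, add a new parameter $a$ to $Q_u$ and extend $e$ by $a\mapsto b$.
\end{description}
Finally, each sentence~\eqref{eq:coherent} of $T^\approx$ gives a \emph{frame rule}. It applies to points $\bar\pi$ of a common level $n$ with $\mathcal G_n\models\varphi(\bar\pi)$, and it has $m$ premises. The $k$th premise is formed in two steps.
\begin{enumerate}
\item For each variable in $\bar\zeta_k$, add a new component with $n$ new parameters. Assign to the variable the point formed by this component and these parameters. Assign $\bar\pi$ to $\bar\xi$.
\item For each resulting atom $R_\lambda((u,\bar a),(v,\bar b))$ of $\psi_k$, add a new $\lambda$-link from $u$ to $v$ with map $\bar a\mapsto\bar b$. Add each auxiliary atom of $\psi_k$ as a fact.
\end{enumerate}
A \emph{proof} is a finite tree of inferences in which every leaf is initial or is the conclusion of a frame rule with $m=0$.
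\end{definition}

There is no cut rule. Every formula in a proof of a root is obtained from a subformula of that root by substituting terms for variables. A frame rule used at level $n$ constrains its new links on $n$ parameters only. Later applications of (forth) and (back) extend each link separately.

\subsection{Hilbert certification}\label{sec:soundness}

We prove soundness by attaching a maximal consistent set to each component.

In this subsection only, enlarge $\Sigma$ by infinitely many new nullary predicate symbols, and let $\vdash$ denote derivability in $H_\Amod$ over this signature with the parameters as constants. The extension is conservative, because in a proof we can replace parameters by unused variables and the new predicate symbols by $\bot$. Derivability is invariant under permutations of $\Par$. Replacing a parameter by an unused variable also shows that
\begin{equation}\label{eq:constants}
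\vdash C\to\neg B(a/x)\quad\text{implies}\quad\vdash C\to\neg\exists xB,\qquad\text{if $a$ occurs in neither $B$ nor $C$.}
\end{equation}
Soundness is trivial if $H_\Amod$ is inconsistent, so we assume that it is consistent.

For finite $Q$, a \emph{$Q$-type} is a maximal consistent subset of $\Fm(Q)$. Every consistent subset of $\Fm(Q)$ extends to a $Q$-type. Put $\Box_\approx A=\Diamond_\approx A=A$. For a $Q$-type $\Gamma$, a $Q'$-type $\Delta$, and a partial injection $e$ from $Q$ to $Q'$, define
\[
\Gamma\rel{\lambda,e}\Delta\quad\Longleftrightarrow\quad\text{for all }A\in\Fm(\dom e),\ \ \Box_\lambda A\in\Gamma\text{ implies }eA\in\Delta.
\]
By maximality and duality, an equivalent condition is that $eA\in\Delta$ implies $\Diamond_\lambda A\in\Gamma$ for all $A\in\Fm(\dom e)$. The relation is preserved when $e$ is restricted.

\begin{lemma}[Extension of types along a link]\label{lem:extension}
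Suppose $\Gamma\rel{\lambda,e}\Delta$, with $Q$ and $Q'$ as above, and let $e'$ extend $e$ by $a\mapsto b$.
\begin{enumerate}
\item If $a\in Q\setminus\dom e$ and $b\notin Q'$, there is a $(Q'\cup\{b\})$-type $\Delta'\supseteq\Delta$ with $\Gamma\rel{\lambda,e'}\Delta'$.
\item If $\lambda\in J$, $b\in Q'\setminus\ran e$, and $a\notin Q$, there is a $(Q\cup\{a\})$-type $\Gamma'\supseteq\Gamma$ with $\Gamma'\rel{\lambda,e'}\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any $A\in\Fm(\dom e')$ can be written as $B(a/x)$ with $B\in\Fm(\dom e)$ and $x$ an unused variable. Then $e'A=(eB)(b/x)$.

For the first assertion, it suffices to show that
\[
\Delta\cup\{e'A: A\in\Fm(\dom e'),\ \Box_\lambda A\in\Gamma\}
\]
is consistent. Both parts of the union are closed under conjunction. Inconsistency would therefore give $C\in\Delta$ and $A=B(a/x)$ with $\Box_\lambda A\in\Gamma$ and $\vdash C\to\neg(eB)(b/x)$. By~\eqref{eq:constants}, $\neg\exists x\,eB\in\Delta$. On the other hand, $\vdash A\to\exists xB$ gives $\Box_\lambda\exists xB\in\Gamma$, and hence $\exists x\,eB\in\Delta$. This is a contradiction.

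For the second assertion, it suffices to show that
\[
\Gamma\cup\{\Diamond_\lambda A: A\in\Fm(\dom e'),\ e'A\in\Delta\}
\]
is consistent. Finitely many members of the second part follow from a single member, because $\Delta$ is closed under conjunction. Inconsistency would therefore give $C\in\Gamma$ and $A=B(a/x)$ with $e'A\in\Delta$ and $\vdash C\to\neg\Diamond_\lambda B(a/x)$. By~\eqref{eq:constants}, $\neg\exists x\Diamond_\lambda B\in\Gamma$. On the other hand, $(eB)(b/x)\in\Delta$ gives $\exists x\,eB\in\Delta$, and hence $\Diamond_\lambda\exists xB\in\Gamma$. The dual form of the Barcan formula for $\lambda$ yields $\exists x\Diamond_\lambda B\in\Gamma$, a contradiction.
\end{proof}

For each $n$, the set $\Fm(Z_n)$ modulo provable equivalence is a countable $L$-algebra. It is infinite: if two of the new predicate symbols were equivalent, replacing them by $\top$ and $\bot$ would contradict consistency. Its ultrafilters are the $Z_n$-types. Assuming (P2), fix an expansion $\mathfrak S_n$ of its ultrafilter frame to a model of $T$, and read $\approx$ as equality in $\mathfrak S_n$. The expansions for different $n$ need not be related.

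Suppose that each component $u$ of a sequent is given a $Q_u$-type $\Gamma_u$. A point of level $n$ then determines an element of $\mathfrak S_n$, namely
\[
\tp(u,\bar a)=\{A\in\Fm(Z_n):A(\bar a)\in\Gamma_u\}.
\]
The definitions give
\begin{equation}\label{eq:tp}
\Gamma_u\rel{\lambda,\ \bar a\mapsto\bar b}\Gamma_v\quad\Longleftrightarrow\quad\mathfrak S_n\models R_\lambda(\tp(u,\bar a),\tp(v,\bar b)).
\end{equation}
When $\lambda$ is $\approx$, this uses the fact that an inclusion between $Z_n$-types is an equality.

\begin{definition}[Realization]
A family of $Q_u$-types $\Gamma_u$ \emph{realizes} a sequent if the following conditions hold.
\begin{enumerate}
\item $\neg A\in\Gamma_u$ for every formula $A$ at $u$.
\item $\Gamma_u\rel{\lambda,e}\Gamma_v$ for every $\lambda$-link from $u$ to $v$ with map $e$.
\item $\mathfrak S_n\models S(\tp\pi_1,\ldots,\tp\pi_k)$ for every fact $S(\pi_1,\ldots,\pi_k)$ of level $n$.
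\end{enumerate}
\end{definition}

\begin{theorem}[Kernel soundness]\label{thm:soundness}
Assume (P2). If $\langle A_1,\ldots,A_k\rangle$ has a proof in $\Calc$, then $H_\Amod\vdash A_1\lor\cdots\lor A_k$.
\end{theorem}

\begin{proof}
If the disjunction is not a theorem, some $\varnothing$-type contains all the $\neg A_j$ and so realizes the root. No initial sequent is realizable. It is therefore enough to show that every inference with a realizable conclusion has a realizable premise.

We use the following observation throughout. If $\Gamma_u$ is enlarged to a type over more parameters, its intersection with the old set $\Fm(Q_u)$ is unchanged. All conditions concerning the old formulas, maps, and facts then remain true.

\emph{Case $(\lor)$, $(\land)$, or $(\exists)$.} Keep all types. From $\neg(A\lor B)\in\Gamma_u$ we get both $\neg A$ and $\neg B$. From $\neg(A\land B)\in\Gamma_u$ we get one of them. From $\neg\exists xA\in\Gamma_u$ we get $\neg A(t/x)$ for every $t\in\Tm(Q_u)$.

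\emph{Case $(\forall)$.} We have $\exists x\neg A\in\Gamma_u$. By~\eqref{eq:constants}, the set $\Gamma_u\cup\{\neg A(a/x)\}$ is consistent. Extend it to a $(Q_u\cup\{a\})$-type.

\emph{Case $(\Box_i)$.} Since $\neg\Box_iA\in\Gamma_u$, normality makes $\{B:\Box_iB\in\Gamma_u\}\cup\{\neg A\}$ consistent. Extend this set to a $Q_u$-type, and let $\Gamma_v$ be its image under $e$.

\emph{Case $(\Diamond_i)$ or $(\approx)$.} We have $\Box_\lambda\neg A\in\Gamma_u$, so $\neg eA\in\Gamma_v$. Keep all types.

\emph{Case (forth) or (back).} Enlarge $\Gamma_v$ or $\Gamma_u$, respectively, by Lemma~\ref{lem:extension}. This also works when $u=v$. Indeed, after (forth) the domain of the map contains only old parameters, and after (back) the same is true of its range, so the observation applies at the other end of the link.

\emph{Case of a frame rule at level $n$.} Every atom of $\varphi(\bar\pi)$ is witnessed by a link or a fact. Restricting the maps of these links and using~\eqref{eq:tp}, we obtain $\mathfrak S_n\models\varphi(\tp\bar\pi)$. Since $\mathfrak S_n\models T^\approx$, there are $k$ and $Z_n$-types $\bar\Delta$ with $\mathfrak S_n\models\psi_k(\tp\bar\pi,\bar\Delta)$. In particular, $m>0$. Consider the $k$th premise. If a variable of $\bar\zeta_k$ has the value $\Delta$ and is assigned the new point $(v,\bar b)$, put $\Gamma_v=\{A(\bar b):A\in\Delta\}$. Then $\tp(v,\bar b)=\Delta$. Thus the new facts satisfy the third condition, and the new links satisfy the second by~\eqref{eq:tp}.
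\end{proof}

\subsection{Transport models}

We return to the signature $\Sigma$. The following structures serve as countermodels.

\begin{definition}[Transport model]
A \emph{transport model} for $(T,J)$ is a diagram $\mathcal D$ with a set $V_u$ of atoms from $\Fm(Q_u)$ for each component, subject to three conditions.
\begin{enumerate}
\item The map of every link is total, and it is surjective when the label belongs to $J$.
\item Every nonempty level structure $\mathcal D_n$ satisfies $T^\approx$.
\item If $e$ is the map of an $\approx$-link from $u$ to $v$ and $A\in V_u$, then $eA\in V_v$.
\end{enumerate}
For $A\in\Fm(Q_u)$, the relation $u\models A$ is defined by recursion on the number of logical symbols. An atom holds at $u$ when it belongs to $V_u$. The connectives are classical, $\forall$ and $\Box_i$ are dual to $\exists$ and $\Diamond_i$, and
\[
\begin{array}{lll}
u\models\exists xA&\Longleftrightarrow&u\models A(t/x)\text{ for some }t\in\Tm(Q_u),\\[2pt]
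u\models\Diamond_iA&\Longleftrightarrow&v\models eA\text{ for some $i$-link with source $u$, target $v$, and map $e$}.
\end{array}
\]
A formula without parameters is \emph{transport valid} if it holds at every component of every transport model.
\end{definition}

For a point $\pi=(u,\bar a)$ of level $n$ and $A\in\Fm(Z_n)$, write $\pi\models A$ when $u\models A(\bar a)$. Since all maps are total and injective,
\begin{equation}\label{eq:level}
\pi\models\Diamond_iA\quad\Longleftrightarrow\quad\pi'\models A\text{ for some $\pi'$ with }\mathcal D_n\models R_i(\pi,\pi').
\end{equation}

\begin{lemma}[Invariance]\label{lem:invariance}
In a transport model, points $\pi\approx\pi'$ of level $n$ satisfy the same members of $\Fm(Z_n)$.
\end{lemma}

\begin{proof}
We use induction on the number of logical symbols, for all $n$ simultaneously. Let $\pi=(u,\bar a)$ and $\pi'=(v,e\bar a)$, where $e$ is the map of an $\approx$-link. Since $\approx$ is symmetric, it suffices to transfer truth from $\pi$ to $\pi'$.

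Base case. Atoms transfer by the third condition on models.

Induction step. The Boolean cases are immediate, and $\forall$ and $\Box_i$ follow by duality from the next two arguments. The points $\pi$ and $\pi'$ have the same $R_i$-successors, because $R_i$ respects $\approx$. Thus~\eqref{eq:level} settles the case $\Diamond_iB$. For $\exists xB$, suppose $u\models B(\bar a)(t/x)$. Extend $\bar a$ to a tuple $\bar a'$ from $Q_u$ that contains the parameters of $t$, and write $B(\bar a)(t/x)=B'(\bar a')$. The same link shows that $(u,\bar a')\approx(v,e\bar a')$. The induction hypothesis gives $v\models B'(e\bar a')$, and this formula is $B(e\bar a)(et/x)$.
\end{proof}

\begin{lemma}[Level models]\label{lem:levels}
Let $\mathcal D_n$ be a nonempty level of a transport model, and let $B_1,\ldots,B_k\in\Fm(Z_n)$. The quotient $\mathcal D_n/{\approx}$ is a model of $T$. It carries a propositional valuation under which a formula $\chi(p_1,\ldots,p_k)$ is true at the class of $\pi$ exactly when $\pi\models\chi(B_1,\ldots,B_k)$.
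\end{lemma}

\begin{proof}
The quotient satisfies $T$ because $\mathcal D_n\models T^\approx$. Make $p_j$ true at the classes of the points that satisfy $B_j$. This is well defined by Lemma~\ref{lem:invariance}. The claim follows by induction on $\chi$, using~\eqref{eq:level}.
\end{proof}

\begin{theorem}[Hilbert soundness]\label{thm:hilbert}
Assume (P1). Every theorem of $H_\Amod$ is transport valid.
\end{theorem}

\begin{proof}
Fix a transport model. We show by induction on a proof of $F$ that $u\models Fs$ for every component $u$ and every substitution $s:\Var\to\Tm(Q_u)$. The identity substitution then gives the theorem.

Base case. The quantifier axioms hold by the clauses for quantifiers. For a Barcan formula, suppose $u\models\forall x\Box_jA$ with $j\in J$, and take a $j$-link from $u$ to $v$ with map $e$. By surjectivity, every member of $\Tm(Q_v)$ has the form $et$ with $t\in\Tm(Q_u)$. We have $v\models e(A(t/x))$, and this formula is $(eA)(et/x)$. Hence $v\models e(\forall xA)$, as required.

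If $F$ is an instance of $\chi\in L$, then $Fs=\chi(B_1(\bar a),\ldots,B_k(\bar a))$ for a tuple $\bar a$ from $Q_u$ of some length $n$ and formulas $B_j\in\Fm(Z_n)$. By (P1), $\chi$ is valid in $\mathcal D_n/{\approx}$. Lemma~\ref{lem:levels}, applied at $(u,\bar a)$, gives $u\models Fs$.

Induction step. Modus ponens is immediate. For generalization on $x$, apply the induction hypothesis to all substitutions that agree with $s$ except at $x$. For necessitation, take a link from $u$ to $v$ with map $e$. Since $F$ has no parameters, $e(Fs)=Fs'$, where $s'(x)=e(s(x))$. Apply the induction hypothesis to $v$ and $s'$.
\end{proof}

\subsection{Fair saturation}\label{sec:saturation}

A \emph{search tree} is a finite or infinite tree of sequents in which every node is the conclusion of an inference whose premises are its children. Initial sequents are expanded like all others. Components, links, and formula occurrences carry persistent names from a fixed countable supply, and no name is reused on a branch.

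A \emph{task} is a rule together with the data on which it acts, apart from the witness and the new names. These data are a formula occurrence, an occurrence and a link, a link and a parameter, or a list of points. A task is \emph{enabled} at a sequent when its rule can be applied to its data.

An enabled task stays enabled along a branch at least until it is performed. Indeed, diagrams only grow, and an occurrence is removed only by its own task. An existing parameter enters the domain of an existing link only by the corresponding (forth) task, and it enters the range only by the corresponding (back) task.

\begin{definition}[Fairness]
An infinite branch is \emph{fair} if every task enabled somewhere on it is performed on it, and every such task for $(\exists)$ is performed infinitely often. A search tree is \emph{fair} if all its infinite branches are fair.
\end{definition}

Since $T$ is recursively enumerable, there is a computable sequence in which every possible task occurs infinitely often. Keep a pointer into this sequence along each branch. A \emph{scheduled step} advances the pointer to the next enabled task and performs that task. There always is such a task, because the frame rule for reflexivity of $\approx$ is always enabled at level $0$.

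\begin{lemma}[Scheduling]\label{lem:scheduling}
Every branch with infinitely many scheduled steps is fair.
\end{lemma}

\begin{proof}
The pointer eventually passes every position, and it skips only tasks that are not enabled at that moment. An enabled task stays enabled until performed, so it is performed no later than the next time the pointer reaches it. An enabled task for $(\exists)$ stays enabled forever and is reached infinitely often.
\end{proof}

Fix an enumeration $t_0,t_1,\ldots$ of $\Tm(\Par)$. An application of $(\exists)$ to an occurrence at $u$ has a \emph{canonical witness} if it uses the first member of $\Tm(Q_u)$ that has not been used for this occurrence on the path from the root. Such a term exists because $\Var$ is infinite.

\subsection{Canonical countermodel}

\begin{lemma}[Countermodel from a branch]\label{lem:countermodel}
Suppose that a fair infinite branch starts at $\langle A_1,\ldots,A_k\rangle$, has canonical witnesses, and contains no initial sequent. Then $A_1\lor\cdots\lor A_k$ is not transport valid.
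\end{lemma}

\begin{proof}
Let $\mathcal D$ be the union of the diagrams on the branch. Thus each set $Q_u$ and each map is the union of its finite stages. Let $\Phi_u$ be the set of formulas that occur at $u$ at some stage, and put
\[
V_u=\{p(\bar t):\overline p(\bar t)\in\Phi_u\}.
\]

We first check that this is a transport model. Fairness for (forth) and (back) gives the first condition. For the second, suppose that $\mathcal D_n\models\varphi(\bar\pi)$ for a sentence~\eqref{eq:coherent} of $T^\approx$. This involves finitely many parameters, links, and facts, so the corresponding task is enabled at some stage and is performed. The branch continues through one of its premises, which supplies witnesses for one disjunct. For the third condition, note that a literal is never removed and that its parameters eventually lie in the domain of any given link leaving its component. Fairness for $(\approx)$ then applies.

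We now show by induction on the number of logical symbols that $u\not\models A$ for all $A\in\Phi_u$.

Base case. The formula $\bot$ is false, and $\top\notin\Phi_u$ because no sequent on the branch is initial. A negative literal in $\Phi_u$ is false by the definition of $V_u$. If a positive literal in $\Phi_u$ were true, it and its complement would eventually occur together at $u$, giving an initial sequent.

Induction step. By fairness, $\Phi_u$ contains both disjuncts of each of its disjunctions, one conjunct of each of its conjunctions, and an instance of each of its universal formulas. The induction hypothesis settles these three cases.

\emph{Case $\exists xB$.} Fix an occurrence of this formula at $u$ and a term $t_l\in\Tm(Q_u)$. From some stage on, the parameters of $t_l$ are present at $u$. After that stage, as long as $t_l$ has not been used, each application to the occurrence uses a different term of index at most $l$. There are infinitely many applications, so $t_l$ is used. Hence every instance $B(t/x)$ belongs to $\Phi_u$ and is false at $u$.

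\emph{Case $\Box_iB$.} Fairness provides an $i$-link from $u$ to some $v$ whose map $e$ satisfies $eB\in\Phi_v$. Later extensions of the map do not change $eB$, which is false at $v$.

\emph{Case $\Diamond_iB$.} Take any $i$-link from $u$ to $v$, with map $e$ in $\mathcal D$. The occurrence of $\Diamond_iB$ is never removed, and the parameters of $B$ eventually lie in the domain of the link. Fairness gives $eB\in\Phi_v$, so $eB$ is false at $v$.

In particular, all the $A_j$ are false at the component of the root.
\end{proof}

\begin{theorem}[Cut-free completeness]\label{thm:closure}
Suppose that $A_1\lor\cdots\lor A_k$ is transport valid. In any fair search tree for $\langle A_1,\ldots,A_k\rangle$ with canonical witnesses, stopping each branch at its first initial sequent yields a proof. In particular, this root has a proof in $\Calc$.
\end{theorem}

\begin{proof}
The truncated tree is finitely branching, and it has no infinite branch by Lemma~\ref{lem:countermodel}. K\"onig's lemma makes it finite. Each of its leaves is initial or is the conclusion of an inference without premises. A search tree of the required kind exists by Lemma~\ref{lem:scheduling}, using scheduled steps and canonical witnesses throughout.
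\end{proof}

\subsection{Hilbert adequacy}

\begin{theorem}[Adequacy equivalences]\label{thm:adequacy}
Let $T$ be a presentation of $L$. For every source formula $F$,
\[
H_\Amod\vdash F\quad\Longleftrightarrow\quad F\text{ is transport valid}\quad\Longleftrightarrow\quad\Calc\vdash\langle\NNF^+(F)\rangle.
\]
\end{theorem}

\begin{proof}
Theorems~\ref{thm:hilbert}, \ref{thm:closure}, and~\ref{thm:soundness} give a cycle of implications through the three conditions.
\end{proof}

\section{Pattern unification}\label{sec:unification}

In~\cite{tokuo}, an unknown witness carries the set of parameters on which it may depend. Our links rename parameters, so an unknown witness must also record how they have been renamed. We replace the set by a list of arguments. The resulting terms are patterns in the sense of Miller~\cite{miller1991}, and we prove the case of his unification theorem that we need.

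\subsection{Symbolic terms}

Take infinitely many \emph{flexible variables} $U,V,\ldots$ of each arity $n\ge0$. \emph{Symbolic terms} are generated by
\[
t::=x\mid a\mid c\mid f(t_1,\ldots,t_k)\mid U[\bar a],
\]
where $\bar a$ is a tuple whose length is the arity of $U$. Terms of the form $U[\bar a]$ are called \emph{flexible}. The members of $\bar a$ count as parameters of the term, and renamings act on them.

A \emph{flexible substitution} $\rho$ assigns to each $U$ of arity $n$ a symbolic term $\rho(U)$ with parameters in $Z_n$. When no value is specified, the value is $U[z_1,\ldots,z_n]$. The substitution acts by $U[\bar a]\rho=\rho(U)(\bar a)$ and fixes all other symbols. It is \emph{ground} if its values contain no flexible variables. Induction on $t$ shows that the parameters of $t\rho$ are among those of $t$, and that
\begin{equation}\label{eq:equivariance}
(et)\rho=e(t\rho)
\end{equation}
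for every injection $e$ defined on the parameters of $t$. Consequently the composition $(\rho\rho')(U)=\rho(U)\rho'$ satisfies $t(\rho\rho')=(t\rho)\rho'$. A substitution \emph{solves} a set of equations if it makes the two sides of each equation identical.

\subsection{Rewrite system}

The input is a finite set $E$ of unordered equations and a finite set $C$ of flexible variables that includes those of $E$. To \emph{drop argument $j$} of a variable $V$ of arity $n$ is to apply the substitution
\[
V\mapsto V'[z_1,\ldots,z_{j-1},z_{j+1},\ldots,z_n],
\]
where $V'$ is outside $C$ and has not been used in the run.

\begin{definition}[Unification procedure]
While an equation remains, select the first one and use the first applicable clause. Every substitution is applied to all remaining equations, including the selected one.
\begin{enumerate}
\item If the two sides are identical, delete the equation.
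\item If neither side is flexible, fail when their head symbols differ. Otherwise replace the equation by the equations between corresponding arguments.
\item If the equation is $U[\bar a]\doteq U[\bar b]$, drop an argument $j$ of $U$ with $a_j\ne b_j$.
\item Otherwise write the equation as $U[\bar a]\doteq t$.
\begin{enumerate}
\item Fail if $U$ occurs in $t$, or if a parameter not in $\bar a$ occurs in $t$ outside all flexible subterms.
\item If $t$ contains $V[\bar b]$ with some $b_j$ not in $\bar a$, drop argument $j$ of $V$.
\item Otherwise $t=t'(\bar a)$ for a term $t'$ with parameters in $Z_n$, where $n$ is the arity of $U$. Apply $U\mapsto t'$.
\end{enumerate}
\end{enumerate}
When no equation remains, return the composition $\mu$ of the substitutions applied.
\end{definition}

\subsection{Termination and factorization}

\begin{theorem}[Most general solutions]\label{thm:unification}
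The procedure terminates. If it fails, $E$ has no ground solution. If it returns $\mu$, then $\mu$ solves $E$, and every ground solution of $E$ agrees on $C$ with $\mu\rho'$ for some ground $\rho'$.
\end{theorem}

\begin{proof}
Measure a set of equations first by the sum of $1+\operatorname{arity}(U)$ over its distinct flexible variables, and then by its total size. Clauses 3, 4(b), and 4(c) lower the first number. Clauses 1 and 2 lower the second without raising the first. Hence the procedure terminates.

Suppose that a step applies $\delta$, which is the identity in clauses 1 and 2. If $\nu$ solves the new set, then $\delta\nu$ solves the old one. It follows that a returned $\mu$ solves $E$.

Now let $\rho$ be a ground solution of the current set. We claim that the next step does not fail, and that there is a ground $\rho'$ such that $\delta\rho'$ agrees with $\rho$ on all variables except a newly introduced one. Such a $\rho'$ solves the new set.

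In clauses 1 and 2, take $\rho'=\rho$. The head symbols in clause 2 agree because $\rho$ fixes them.

Clause 4(a) cannot apply. If $U$ occurred in $t$, then some $U[\bar b]$ would be a proper subterm of $t$. Since $U[\bar b]\rho$ and $U[\bar a]\rho$ have the same size, $t\rho$ would be larger than $U[\bar a]\rho$. A parameter outside the flexible subterms of $t$ survives in $t\rho$, so it must belong to $\bar a$.

In clause 3, $z_j$ does not occur in $\rho(U)$, since at its position the two sides would contain $a_j$ and $b_j$. In clause 4(b), $z_j$ does not occur in $\rho(V)$, since $b_j$ does not occur in $U[\bar a]\rho$. In either case, give the new variable the old value with $z_l$ renamed to $z_{l-1}$ for $l>j$, and let $\rho'$ agree with $\rho$ elsewhere.

In clause 4(c), equation~\eqref{eq:equivariance} gives $\rho(U)(\bar a)=(t'\rho)(\bar a)$. Hence $\rho(U)=t'\rho$, and $\rho'=\rho$ works.

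This proves the claim. A newly introduced variable does not occur in the values on $C$ of the substitution accumulated before its introduction. Iterating the claim along the run therefore proves both the failure assertion and the factorization.
\end{proof}

\section{Symbolic execution}\label{sec:symbolic}

\subsection{Symbolic roots and rules}

For each $X\in A_G$, choose a distinct flexible variable $X^\sharp$ of arity $0$. Let $G^\sharp$ result from $G$ by replacing the free occurrences of each such $X$ with $X^\sharp[\,]$. The \emph{symbolic root} for $(P,G)$ is
\[
\langle\NNF^-(P_1),\ldots,\NNF^-(P_r),\NNF^+(G^\sharp)\rangle.
\]

The \emph{symbolic rules} are those of Definition~\ref{def:rules}, applied to formulas that may contain symbolic terms, with one change. The witness of $(\exists)$ at $u$ is always $U[\bar a]$, where $\bar a$ lists the current set $Q_u$. The variable $U$ differs from every $X^\sharp$ and from the variables introduced by all other inferences in the tree.

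Tasks, search trees, fairness, and scheduled steps are defined as in Section~\ref{sec:saturation}, and Lemma~\ref{lem:scheduling} holds with the same proof. A \emph{symbolic search tree for $(P,G)$} is one that starts at the symbolic root.

\begin{lemma}[Instantiation]\label{lem:instantiation}
A ground substitution $\rho$ turns each symbolic inference into an ordinary inference for the same task. It turns each fair symbolic branch into a fair ordinary branch.
\end{lemma}

\begin{proof}
Substitution leaves the diagram and the logical form of each occurrence unchanged, and it adds no parameter to a formula. Thus all side conditions are preserved, and a witness $U[\bar a]$ at $u$ becomes a member of $\Tm(Q_u)$. For $(\Box_i)$, $(\Diamond_i)$, and $(\approx)$, equation~\eqref{eq:equivariance} gives $(eA)\rho=e(A\rho)$.

Consider a task that is enabled on the instantiated branch. It is enabled at the same node of the symbolic branch, unless it is a task for $(\Diamond_i)$ or $(\approx)$ whose symbolic formula has further parameters outside the domain of the link. In that case, fairness for (forth) puts these finitely many parameters into the domain, and the task is enabled later. In both cases it is performed as often as fairness requires.
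\end{proof}

\subsection{Answer projection}

\begin{definition}[Symbolic derivation and computed answer]
A \emph{symbolic derivation} for $(P,G)$ is a finite tree of symbolic inferences that starts at the symbolic root and in which every leaf is closed in one of three ways:
\begin{enumerate}
\item it is the conclusion of a frame rule without premises;
\item it contains $\top$;
\item a pair $p(s_1,\ldots,s_k),\overline p(t_1,\ldots,t_k)$ at one of its components is selected.
\end{enumerate}
Let $E$ consist of the equations $s_j\doteq t_j$ from all selected pairs, and let $C$ consist of the flexible variables of the tree, including all witness variables. The derivation is \emph{successful} if unification returns a substitution $\mu$ on this input.

In that case the terms $\mu(X^\sharp)$ contain no parameters, so all their flexible variables $V$ have arity $0$. Replace these variables by distinct object variables $Y_V$ that occur neither in $G$ nor in the terms $\mu(X^\sharp)$. The \emph{computed answer} maps each $X\in A_G$ to the term so obtained from $\mu(X^\sharp)$.
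\end{definition}

Write $\Comp^{\mathrm M}_{T,J}(P,G)$ for the set of all computed answers. For a symbolic search tree $\mathcal T$, write $\Comp(\mathcal T)$ for the set of answers computed by derivations whose underlying trees are finite initial parts of $\mathcal T$.

\subsection{Answer soundness}

\begin{theorem}[Answer soundness]\label{thm:answer-soundness}
Assume (P2). Then $\Comp^{\mathrm M}_{T,J}(P,G)\subseteq\Corr(P,G)$.
\end{theorem}

\begin{proof}
Let a successful derivation have unifier $\mu$ and computed answer $\theta$. Let $\rho_0$ send each projected variable $V$ to $Y_V$ and every other flexible variable to a fixed object variable. Then $\rho=\mu\rho_0$ is ground, solves the equations of the derivation, and satisfies $\rho(X^\sharp)=\theta(X)$. By Lemma~\ref{lem:instantiation}, applying $\rho$ gives a proof of
\[
\langle\NNF^-(P_1),\ldots,\NNF^-(P_r),\NNF^+(G\theta)\rangle.
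\]
Theorem~\ref{thm:soundness} yields $H_\Amod\vdash\widehat P\to G\theta$, so $\theta$ is correct by Lemma~\ref{lem:instances}.
\end{proof}

\subsection{Lifting into a fair tree}

The diagrams in a symbolic search tree do not depend on the eventual values of its flexible variables. This allows one tree to serve for all correct answers.

\begin{theorem}[Completeness of every fair tree]\label{thm:lifting}
Assume (P1), and let $\mathcal T$ be a fair symbolic search tree for $(P,G)$. Then $\Corr(P,G)\subseteq\Inst(\Comp(\mathcal T))$.
\end{theorem}

\begin{proof}
Let $\sigma$ be correct. We define a ground substitution $\rho$, beginning with $\rho(X^\sharp)=\sigma(X)$ for $X\in A_G$. Witness variables are treated by recursion on the depth at which they are introduced. Suppose that $U[\bar a]$ is introduced for an existential occurrence at $u$. The earlier witnesses for this occurrence on the path from the root already have values. Let $t$ be the first member of $\Tm(Q_u)$ that differs from all those values. Since $\bar a$ lists $Q_u$, we can choose $\rho(U)$ with $\rho(U)(\bar a)=t$. Send all remaining flexible variables to a fixed object variable.

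By Lemma~\ref{lem:instantiation}, $\mathcal T\rho$ is a fair ordinary search tree. Its witnesses are canonical by construction. The disjunction of its root formulas is equivalent to $\widehat P\to G\sigma$, which is transport valid by Lemma~\ref{lem:instances} and Theorem~\ref{thm:hilbert}. Theorem~\ref{thm:closure} therefore gives a finite initial part of $\mathcal T\rho$ that is a proof.

Take the corresponding part of $\mathcal T$. At each leaf whose instance is closed by complementary literals, select the two symbolic literals from which they arise. This gives a symbolic derivation whose equations are solved by $\rho$. By Theorem~\ref{thm:unification}, the derivation is successful, and its unifier $\mu$ satisfies
\[
\sigma(X)=\rho(X^\sharp)=\mu(X^\sharp)\rho'\qquad(X\in A_G)
\]
for some ground $\rho'$.

Let $\theta$ be the computed answer, and put $\gamma(Y_V)=\rho'(V)$ for each projected variable $V$. Since $V$ has arity $0$, this value is a source term. Since no $Y_V$ occurs in $G$, the substitution $\gamma$ is an output substitution. Finally, $\theta(X)\gamma=\mu(X^\sharp)\rho'=\sigma(X)$ for all $X\in A_G$.
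\end{proof}

\subsection{Diagnostic example}

\begin{example}[An answer that uses density]\label{ex:density}
Take one modality and the presentation of density in Example~\ref{ex:presentations}. Let $G=q(X)$, $A_G=\{X\}$, and
\[
P=\{\Diamond\top,\ \ \exists x\Box\Box p(x),\ \ \forall x(\Diamond\Box p(x)\land\Diamond p(x)\to q(c))\}.
\]
At the root component $u_0$, the rule $(\forall)$ introduces a parameter $a$ and the formula $\Diamond\Diamond\overline p(a)$. Applying $(\Box)$ to $\NNF^-(\Diamond\top)=\Box\bot$ creates a component $v$ and a link with map $a\mapsto b$. The density rule at level $1$, applied to $(u_0,a)$ and $(v,b)$, creates an intermediate component $u$ and links with maps $a\mapsto d$ and $d\mapsto b$. Two applications of $(\Diamond)$ put $\Diamond\overline p(d)$ at $u$ and $\overline p(b)$ at $v$.

Now use the third program formula with the witness $U[a]$. This produces three branches, containing $\Diamond\Box p(U[a])$, $\Diamond p(U[a])$, and $\overline q(c)$. In the first, we move $\Box p(U[d])$ to $u$, create a successor with map $d\mapsto d'$, move $\overline p(d')$ there, and obtain $U[d']\doteq d'$. In the second, we move $p(U[b])$ to $v$ and obtain $U[b]\doteq b$. The third gives $X^\sharp[\,]\doteq c$. Unification returns $U\mapsto z_1$ and $X^\sharp\mapsto c$, so the computed answer is $X\mapsto c$.
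\end{example}

\section{Focused execution}\label{sec:focusing}

\subsection{Phases}

We use the discipline of~\cite[Section~6]{tokuo} and treat each structural inference in the way that seriality is treated there. An occurrence is \emph{asynchronous} if its head is $\lor$, $\land$, $\forall$, or $\Box_i$.

\begin{definition}[Focused tree]
An \emph{asynchronous phase} repeatedly decomposes the oldest asynchronous occurrence until none remains. A \emph{focus} then begins with any enabled inference. If that inference is $(\exists)$ or $(\Diamond_i)$, the focus continues on the occurrence just created, for as long as a task for $(\exists)$ or some $(\Diamond_j)$ is enabled on that occurrence. Every other inference is a focus by itself. A tree of inferences is \emph{focused} if asynchronous phases and focuses alternate along each branch. A branch of a derivation may be closed at any point.
\end{definition}

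Write $\Comp^{\mathrm F}_{T,J}(P,G)$ for the set of answers computed by focused symbolic derivations.

\begin{lemma}[Focused fairness]\label{lem:focused}
For every $(P,G)$ there is a computable symbolic search tree that is both focused and fair.
\end{lemma}

\begin{proof}
Alternate the two kinds of phase, begin each focus with a scheduled step, and resolve all remaining choices by fixed effective orders. At the end of an asynchronous phase no asynchronous task is enabled, so the scheduled step does begin a focus.

Each asynchronous inference lowers the total number of logical symbols in the sequent. Each continuation of a focus passes to a formula with fewer logical symbols. Hence all phases are finite, and every infinite branch has infinitely many scheduled steps. Lemma~\ref{lem:scheduling} gives fairness. The construction is computable because it is decidable whether a given task is enabled.
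\end{proof}

\subsection{Answer characterization}

\begin{theorem}[Answer characterization for effectively elementary logics]\label{thm:main}
Let $L$ be an effectively elementary logic, let $J\subseteq I$, and put $\Amod=(L,J)$. Then $L$ has a presentation. For every presentation $T$ of $L$, every program $P$, every query $G$, and every fair symbolic search tree $\mathcal T$ for $(P,G)$,
\[
\Inst(\Comp(\mathcal T))=\Inst(\Comp^{\mathrm F}_{T,J}(P,G))=\Inst(\Comp^{\mathrm M}_{T,J}(P,G))=\Corr(P,G).
\]
The tree $\mathcal T$ can be chosen focused and computable.
\end{theorem}

\begin{proof}
A presentation exists by Theorem~\ref{thm:presentation}. The rest of the proof uses only (P1) and (P2). By Theorem~\ref{thm:answer-soundness} and Lemma~\ref{lem:instances}, each of the three instance closures is contained in $\Corr(P,G)$. Theorem~\ref{thm:lifting} gives the reverse inclusion for the first of them. For the other two, apply Theorem~\ref{thm:lifting} to the tree $\mathcal T_0$ of Lemma~\ref{lem:focused}, and note that
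\[
\Comp(\mathcal T_0)\subseteq\Comp^{\mathrm F}_{T,J}(P,G)\subseteq\Comp^{\mathrm M}_{T,J}(P,G).\qedhere
\]
\end{proof}

The theorem yields an enumeration procedure. For each height bound, $\mathcal T_0$ has finitely many initial parts, and each part has finitely many selections of closing pairs. Running unification on all of them, for increasing bounds, produces only correct answers and eventually produces a generalization of each correct answer. The procedure need not terminate.

\section{Answer conservativity and the range of the method}\label{sec:range}

\subsection{Answer conservativity for \MMLP}

\begin{corollary}[Conservativity]
Let $J=I$, and let $L$ be generated by finitely many schemes from~\eqref{eq:six}. Then $L$ has a finite presentation $T$. For every program and query, the answers computed by $\Calc$ and by \MMLP{} have the same instance closure.
\end{corollary}

\begin{proof}
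The schemes~\eqref{eq:six} are Sahlqvist formulas, so Theorem~\ref{thm:presentation} supplies $T$. The instance closure of the \MMLP{} answers is $\Corr(P,G)$ by the answer characterization in~\cite[Section~6.6]{tokuo}. Now apply Theorem~\ref{thm:main}.
\end{proof}

In particular, the agreement with Nguyen's KDI4s5-\textsc{MProlog}~\cite{nguyen} on the common fragment, proved in~\cite[Section~7]{tokuo}, carries over.

\subsection{Kripke boundary}

Moving one quantifier in Example~\ref{ex:density} separates correct answers from Kripke consequences.

\begin{proposition}[An incorrect answer forced by Kripke frames]\label{prop:kripke}
Take one modality, let $L$ be generated by $\Diamond A\to\Diamond\Diamond A$, and let $J=I$. Put $G=q(X)$, $A_G=\{X\}$, and
\[
P=\{\Diamond\top,\ \ \Box\exists x\Box p(x),\ \ \forall x(\Diamond\Box p(x)\land\Diamond p(x)\to q(c))\}.
\]
Under constant-domain semantics, $\widehat P\to q(c)$ is valid on every Kripke frame on which $H_\Amod$ is valid. Nevertheless, $\Corr(P,G)=\varnothing$.
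\end{proposition}

\begin{proof}
A frame on which $H_\Amod$ is valid is dense. Suppose that $P$ holds at a world $w$ of a constant-domain model on such a frame. Choose a successor $v$ of $w$ and a world $u$ with $wRuRv$. Some individual $d$ satisfies $\Box p(d)$ at $u$, and hence $p(d)$ at $v$. Thus $\Diamond\Box p(d)\land\Diamond p(d)$ holds at $w$, and so does $q(c)$.

For the second claim we construct a transport model for the presentation of density in Example~\ref{ex:presentations}. It has two components $w$ and $u$. Take five pairwise disjoint infinite sets of parameters, and put
\[
Q_w=K_0\cup K_1,\qquad Q_u=M_0\cup M_1\cup M_2.
\]
The only $\approx$-links are the two identities. There is one modal link for each of the following maps:
\begin{enumerate}
\item every bijection $f:Q_w\to Q_u$ with $f[K_0]\cap M_1=\varnothing$ and $f[K_1]\cap M_0=\varnothing$;
\item every bijection $g:Q_u\to Q_u$ with $g[M_0]\subseteq M_1$.
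\end{enumerate}
Put $V_w=\varnothing$ and $V_u=\{p(a):a\in M_1\}$.

Every finite partial injection that obeys the constraints in either clause extends to a link of that kind. For the first clause, divide the unused part of $M_2$ into two infinite halves. For $j=0,1$, map the unused part of $K_j$ onto the unused part of $M_j$ together with one half. For the second clause, map the unused part of $M_0$ onto the unused part of $M_1$, and match the two remaining infinite sets.

We check density at each level. If $(w,\bar a)R(u,\bar b)$, any point $(u,\bar d)$ of the same level with $\bar d$ in $M_2$ lies between these two points. If $(u,\bar a)R(u,\bar b)$, the same is true with $\bar d$ in $M_1$. In both cases, the maps $\bar a\mapsto\bar d$ and $\bar d\mapsto\bar b$ obey the constraints and so extend to links. Since $\approx$ is equality at each level, we have a transport model.

By the extension property, and because links send only parameters to parameters, $u\models\Box p(t)$ holds exactly when $t\in M_0$. Hence the first two program formulas hold at $w$. If $w\models\Diamond\Box p(t)$, some link sends $t$ into $M_0$, so $t\in K_0$. If $w\models\Diamond p(t)$, some link sends $t$ into $M_1$, so $t\in K_1$. The antecedent of the third program formula is therefore false for every term. Thus $w\models\widehat P$, while $w\not\models q(t)$ for all $t$. By Theorem~\ref{thm:hilbert} and Lemma~\ref{lem:instances}, no answer is correct.
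\end{proof}

Consequently, no procedure that is sound and complete for the constant-domain models on a class of Kripke frames computes the correct answers of this module. In $\Calc$, the parameter for the second program formula is created at the intermediate component after the density rule has been used. Its two routes to the last component, one direct and one through the root, then end in different parameters.

\subsection{Exact range}

The calculus $\Calc$ and its computed answers are defined for every coherent theory $T$. We can therefore ask which logics are captured by some choice of $T$, whether or not it is a presentation.

\begin{theorem}[Exact range]\label{thm:range}
Suppose that $\Sigma$ contains infinitely many nullary predicate symbols, and let $\Amod=(L,J)$ be any module. The following conditions are equivalent.
\begin{enumerate}
\item $L$ is effectively elementary.
\item $L$ has a presentation.
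\item For some coherent theory $T$, we have $\Inst(\Comp^{\mathrm M}_{T,J}(P,G))=\Corr(P,G)$ for all $P$ and $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first condition implies the second by Theorem~\ref{thm:presentation}. The second implies the third by the proof of Theorem~\ref{thm:main}.

Assume the third condition, and regard propositional formulas $\chi$ as source formulas. Erasing all quantifiers and argument lists turns theorems of $H_\Amod$ into members of $L$. Hence $\chi\in L$ if and only if $H_\Amod\vdash\chi$. Apply the hypothesis to the empty program and the query $\chi$. No flexible variable arises in a derivation for this pair, so
\[
\chi\in L\quad\Longleftrightarrow\quad\Calc\vdash\langle\NNF^+(\chi)\rangle.
\]

We claim that the right side holds exactly when $\chi$ is valid in the frames of all models of $T$. If $\chi$ is valid in those frames, then Lemma~\ref{lem:levels} at level $0$ makes it transport valid, and Theorem~\ref{thm:closure} gives a proof. Neither result assumes (P1) or (P2).

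Conversely, suppose that $\chi$ is false at some element of a model $\mathfrak M$ of $T$ under some valuation. No parameter arises in a search from $\langle\NNF^+(\chi)\rangle$. Indeed, $(\forall)$ never applies, $(\Box_i)$ copies an empty set, (forth) and (back) need an existing parameter, and a frame rule uses at least one existing point and so has level $0$. Call a map from the components of a sequent to $\mathfrak M$ \emph{refuting} if it sends $i$-links to pairs in $R_i$, $\approx$-links to equal elements, and facts to true atoms, and if it makes every formula false at the image of its component. The root has a refuting map, and no initial sequent has one. A refuting map for a conclusion extends to one for some premise. For $(\Box_i)$, choose a successor at which the matrix is false. For a frame rule, choose witnesses using $\mathfrak M\models T$. For the other rules, keep the map. Hence there is no proof, and the claim follows.

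It remains to remove the auxiliary symbols. Let $T_0$ be the set of consequences of $T$ in the frame language, which is recursively enumerable. A formula outside $L$ fails in the frame of some model of $T$, and that frame satisfies $T_0$. If $\chi\in L$, then $T$ entails the universal closure of the standard translation of $\chi$, whose unary predicates we take to be new. By compactness and Craig's interpolation theorem, some member of $T_0$ entails it as well. Thus $\chi$ is valid in all models of $T_0$, and $L$ is effectively elementary.
\end{proof}

\section{Conclusion}

The answer characterization of \MMLP{} extends to every effectively elementary multimodal logic, with the Barcan formula for any set of modalities. Local parameters and explicit maps on links allow a cut-free calculus to match the Hilbert system even when Kripke semantics does not. Pattern unification then extracts all correct answers, up to instantiation, from any one fair search tree. By Theorem~\ref{thm:range}, a treatment of further logics would require rules outside the coherent format used here.

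\appendix

\section{Frame presentations}\label{app:presentation}

\subsection{Coherent form}

The following conversion goes back to Skolem. See~\cite{dyckhoff} for its use in proof theory.

\begin{lemma}[Coherent form]\label{lem:coherent}
For every recursively enumerable first-order theory $T_1$ in a relational language, there is a coherent theory $T$ with additional relation symbols such that the models of $T_1$ are exactly the reducts of the models of $T$. If $T_1$ is finite, so is $T$.
\end{lemma}

\begin{proof}
Put each axiom $\alpha$ in negation normal form, and let $\bar\xi$ be a nonempty list containing all its variables. For each subformula $\beta$ of $\alpha$, introduce a new symbol $S_\beta$ with arguments $\bar\xi$. Take the universal closures of $\top\to S_\alpha$ and of the following implications, as far as their subscripts are subformulas of $\alpha$:
\[
\begin{array}{ll}
S_\beta\to\beta\quad(\beta\text{ an atom, $\top$, or $\bot$}), & S_{\neg\beta}\land\beta\to\bot\quad(\beta\text{ an atom}),\\[2pt]
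S_{\beta\land\beta'}\to S_\beta\land S_{\beta'}, & S_{\beta\lor\beta'}\to S_\beta\lor S_{\beta'},\\[2pt]
S_{\forall\xi_j\beta}(\bar\xi)\to S_\beta(\bar\xi[\zeta/\xi_j]),\qquad & S_{\exists\xi_j\beta}(\bar\xi)\to\exists\zeta\,S_\beta(\bar\xi[\zeta/\xi_j]).
\end{array}
\]
Here $\zeta$ is a new variable. All these sentences have the form~\eqref{eq:coherent}. A model of $T_1$ satisfies them when each $S_\beta$ is interpreted by $\beta$. Conversely, induction on $\beta$ shows that $S_\beta$ implies $\beta$ in each of their models, so $\alpha$ holds there.
\end{proof}

\subsection{Covers of ultrafilter frames}

A \emph{cover} of a point $w$ in a frame $\mathfrak F$ consists of a frame $\mathfrak M$ and a bounded morphism $h$ from a generated subframe of $\mathfrak M$ into $\mathfrak F$ whose range contains $w$. Every formula valid in $\mathfrak M$ is then true at $w$ under every valuation on $\mathfrak F$. The next lemma is the algebraic form of Fine's lemma~\cite{fine}; compare~\cite[Lemma~3.1]{goldblatt2016}.

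\begin{lemma}[Fine's lemma]\label{lem:fine}
Let $L$ be the logic of the models of a theory $T_0$ in the frame language, and let $\mathbb B$ be a countable $L$-algebra. Every point $w$ of $\Uf(\mathbb B)$ has a cover $(\mathfrak M,h)$ with $\mathfrak M\models T_0$.
\end{lemma}

\begin{proof}
Take a propositional variable $p_b$ for each $b\in\mathbb B$, and let $|\chi|$ be the value of $\chi$ in $\mathbb B$ under $p_b\mapsto b$. Put $\Lambda=\{\chi:|\chi|\in w\}$. A finite conjunction of members of $\Lambda$ has nonzero value, so its negation is not in $L$, and it is satisfiable on a model of $T_0$. By compactness, $\Lambda$ holds at a point $x_0$ of a Kripke model on a frame $\mathfrak M\models T_0$. Passing to an elementary extension, we may assume that this Kripke model is $\omega$-saturated.

If $|\chi|=1$, then $\chi$ prefixed by any sequence of boxes belongs to $\Lambda$. Hence $\chi$ holds throughout the subframe generated by $x_0$. This applies to $p_1$ and to the equivalences
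\[
p_{b\land b'}\leftrightarrow p_b\land p_{b'},\qquad p_{\neg b}\leftrightarrow\neg p_b,\qquad p_{\Box_ib}\leftrightarrow\Box_ip_b,\qquad p_{\Diamond_ib}\leftrightarrow\Diamond_ip_b.
\]
Therefore $h(x)=\{b:x\models p_b\}$ defines a map from that subframe to $\Uf(\mathbb B)$. It preserves each $R_i$ and sends $x_0$ to $w$.

For the back condition, suppose $h(x)R_iw'$. Then $x\models\Diamond_ip_b$ for every $b\in w'$. Since $w'$ is closed under meets, the set $\{p_b:b\in w'\}$ is finitely satisfiable among the $R_i$-successors of $x$. Saturation gives a successor $y$ with $w'\subseteq h(y)$, and hence $h(y)=w'$.
\end{proof}

\subsection{Existence of presentations}

\begin{proof}[Proof of Theorem~\ref{thm:presentation}]
Let $L$ be the logic of the models of a recursively enumerable theory $T_0$. Introduce a binary symbol $D$, ternary symbols $S_i$ for $i\in I$, and a ternary symbol $F$. Let $T_1$ state the following for every element $w$.
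\begin{enumerate}
\item The set $D(w,\cdot)$ is nonempty. With the restrictions of the relations $S_i(w,\cdot,\cdot)$, it forms a frame that satisfies each sentence of $T_0$.
\item The relation $F(w,\cdot,\cdot)$ is the graph of a bounded morphism from a generated subframe of that frame into the frame given by the $R_i$, and $w$ is in its range.
\end{enumerate}
These are first-order conditions, and $T_1$ is recursively enumerable. In a model of $T_1$, every point has a cover by a model of $T_0$. Hence the underlying frame validates $L$.

Let $\mathbb B$ be a countably infinite $L$-algebra. Then $\Uf(\mathbb B)$ has some infinite cardinality $\kappa$. For each of its points $w$, Lemma~\ref{lem:fine} gives a cover $(\mathfrak M,h)$ with $\mathfrak M\models T_0$. Apply the downward L\"owenheim--Skolem theorem to the two-sorted structure formed by $\mathfrak M$, $\Uf(\mathbb B)$, and the graph of $h$, keeping every element of $\Uf(\mathbb B)$. This gives a cover of $w$ by a model of $T_0$ with at most $\kappa$ elements. Copy that model onto a subset of $\Uf(\mathbb B)$, and use the copy to interpret $D(w,\cdot)$, $S_i(w,\cdot,\cdot)$, and $F(w,\cdot,\cdot)$. Doing this for every $w$ expands $\Uf(\mathbb B)$ to a model of $T_1$. The coherent form of $T_1$ from Lemma~\ref{lem:coherent} therefore satisfies (P1) and (P2).

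Now let $L$ be axiomatized by finitely many Sahlqvist formulas. By Sahlqvist's theorem~\cite[Chapters~3 and~5]{blackburn}, the frames that validate $L$ are the models of a single first-order sentence, and the ultrafilter frame of every nontrivial $L$-algebra validates $L$. The coherent form of that sentence is a finite presentation of $L$.
\end{proof}

\end{document}
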